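# Functional data analysis with informative observation times beyond the Poisson assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting subjects by their reciprocal numbers of observations is a standard correction for informative observation times. Its justification assumes a Poisson observation process given a latent frailty. We ask what can be estimated when that process is only conditionally stationary. We consider $n$ uncensored subjects with about $m$ observations each, conditional first and second moments of Hölder smoothness $p$, and pointwise squared error.

For the mean, weights based on counts alone can be inconsistent. Under moment conditions, weights based on the gaps between observations attain the optimal rate $n^{-1}+(nm)^{-2p/(2p+1)}$, provided no gap exceeds half the follow-up. The fraction one half is sharp. The covariance is in general not identified. At an interior off-diagonal point, with the time scale known, its minimax risk is of order $n^{-1}+m^{-2p}$ for equally spaced observations with continuously distributed spacing. It is of order $n^{-1}+(nm^2)^{-p/(p+1)}+m^{-4p}$ when the observation times have a mixed Poisson law with rate at least $m$. This gives a new phase transition at $m\asymp n^{1/(4p+2)}$.

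**Keywords:** functional data analysis; identifiability; informative observation times; minimax rates; stationary point processes

## 1 | INTRODUCTION

When the subjects who are observed most often differ systematically from the others, pooling their measurements distorts both the mean and the covariance function. Weaver et al. (2023) studied this problem under a shared random effects model in which the outcomes depend on a latent frailty in an unspecified way. They argued that giving equal weight to observations (OBS) is inconsistent, and recommended giving equal weight to subjects (SUBJ).

Their argument uses one property of the Poisson process: given their number, a subject's observation times are independent draws from a distribution free of the frailty. Many observation processes lack this property. Patients may return at personal intervals, or be observed in bursts. A weaker description, which covers these cases, is that each subject has a way of being observed that is stationary over the study. It is natural to ask how much of the correction survives under that description.

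Existing methods rest on other assumptions. Inverse intensity weighting requires the observed history to explain the dependence (Lin et al., 2004), and was extended to functional principal components by Sang et al. (2022). The joint model of Liang et al. (2009) is conditionally Poisson. Inverse cluster size weighting (Williamson et al., 2003) corrects for the number of observations but not for their arrangement.

For noninformative times, the optimal rates are known. Cai and Yuan (2011) obtained $n^{-1}+(nm)^{-2p/(2p+1)}$ for the mean under independent designs, and $n^{-1}+m^{-2p}$ on a common grid. For the covariance, the rate $n^{-1}+(nm^2)^{-p/(p+1)}$ (see Zhang & Wang, 2016, for $p=2$) was shown to be minimax by Yan and Yao (2026). These optimality results concern integrated squared error.

In this paper, we determine pointwise rates under conditional stationarity, for uncensored data satisfying the smoothness and moment conditions of Section 3. The mean and the covariance behave very differently. If no gap exceeds half the follow-up on the stationary time scale, the mean can be estimated at the independent-design rate, even when that scale is unknown. The covariance is not identified, even when the data have exactly the law of a noninformative Poisson model. We find the order of this ambiguity for two families of observation laws, at interior off-diagonal points and on a known time scale. It is $m^{-p}$ for equally spaced observations and $m^{-2p}$ for mixed Poisson observations. One estimator attains the minimax rate in both cases.

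Several ingredients are classical. Lemma 1 is a finite-window form of the Palm inversion formula (Daley & Vere-Jones, 2008, Chapter 13), and spacings were used as regression weights by Priestley and Chao (1972). The pair weights use the idea of invariant mass transport (Last & Thorisson, 2009). That irregular sampling supplies many more lags than regular sampling is familiar in signal processing (Shapiro & Silverman, 1960; Moffet, 1968). To our knowledge, the identification threshold and the minimax rates under conditional stationarity are new.

## 2 | METHODS

### 2.1 | Model specification

Subjects are independent and identically distributed. Subject $i$ is observed at times $T_{i1}<\dots<T_{im_i}$ in $[0,1]$, where $m_i=0$ is allowed, and
$$
Y_{ij}=Y_i(T_{ij})=U_i(T_{ij})+\epsilon_{ij},\qquad U_i(t)=\mu^*(t,Z_i)+X_i(t).
$$
Here $Z_i$ is a latent variable of any dimension, $U_i$ is a measurable process, and $\mu^*(t,Z_i)=\mathbb E\{U_i(t)\mid Z_i\}$. The law of $X_i$ may depend on $Z_i$. The errors are i.i.d., centered, and independent of everything else. Dropping the subject index, put
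$$
\gamma^*(s,t,Z)=\mathbb E\{U(s)U(t)\mid Z\},\qquad \mu=\mathbb E\mu^*,\qquad \gamma=\mathbb E\gamma^*.
$$
The covariance function is $\sigma(s,t)=\gamma(s,t)-\mu(s)\mu(t)$.

Let $\Lambda_0$ be an increasing bijection of $[0,1]$, common to all subjects. The transformed times $S_{ij}=\Lambda_0(T_{ij})$ are the points in $[0,1]$ of a simple, locally finite point process $N_i$ on $\mathbb R$. We write $N_i$ both for the set of points and for its counting measure.

**Assumption 1.** Given $Z$, the process $N$ is stationary and independent of $U$.

The uncensored model of Weaver et al. (2023) is the case in which $N$ is conditionally Poisson. Assumption 1 also allows stationary renewal processes with subject-specific gap distributions, periodic schedules with uniform phase, and stationary cluster processes. We denote the probability of an empty interval by
$$
v(x)=\mathbb P\{N(0,x]=0\}.
$$
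Thus $v(g)=0$ means that no gap exceeds $g$.

### 2.2 | Estimation of mean function

An example shows that weights based on $m_i$ no longer suffice. Let $\Lambda_0(t)=t$. Half of the subjects have $U\equiv0$ and spacing $1/2$, and the other half have $U\equiv1$ and spacing $2/5$. The phases are uniform. Every subject observed at a time $t\in(1/5,2/5)$ has $m_i=2$, and the two types are observed there at rates $2$ and $5/2$. For any weights $w(m_i)$ with $w(2)\ne0$, including OBS and SUBJ, the weighted population mean at $t$ is therefore $5/9$, whereas $\mu(t)=1/2$.

Weighting each observation by the time to the next one removes this bias. Because $\Lambda_0$ is unknown in general, we use the other subjects as a clock. Put $T_{i,m_i+1}=1$ and define the forward gap weight
$$
w^+_{ij}=\#\{(k,j'):k\neq i,\ T_{ij}<T_{kj'}\le T_{i,j+1}\}.
$$
Let $r=\lceil p\rceil$, where $p$ is the smoothness. For a bandwidth $h$, let $t^+=t\vee h$ and $\mathcal I^+=[t^+-h,t^+]$. Minimize
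$$
\sum_{i=1}^n\ \sum_{j:\,T_{ij}\in\mathcal I^+}w^+_{ij}\{Y_{ij}-P(T_{ij})\}^2
$$
over polynomials $P$ of degree less than $r$. Let $\hat\mu^+(t)$ be the fitted value at $t$, truncated to $[-H,H]$ with $H$ as in Section 3. Set it to zero if the minimizer is not unique.

Define $\hat\mu^-(t)$ by reversing time. It uses backward gaps and the window $[t^-,t^-+h]$, where $t^-=t\wedge(1-h)$.

The final estimator looks toward the side that is less often empty. We take $\hat\mu(t)=\hat\mu^+(t)$ if the number of subjects with no observation in $(t^+,1]$ is at most the number with none in $[0,t^-)$. Otherwise, we take $\hat\mu(t)=\hat\mu^-(t)$.

### 2.3 | Estimation of covariance function

For the covariance, we assume that the time scale is known and take $\Lambda_0(t)=t$. Fix $0<s<t<1$, and put
$$
d=t-s,\qquad b=\min(s,d,1-t)/4 .
$$
A *pair* $(x,u)$ consists of two points $x$ and $x+u$ of one subject's process. It has *position* $x$ and *lag* $u>0$. Translations change the position and preserve the lag. We therefore remove selection in the position by weighting, and reach the lag $d$ by extrapolating within each subject.

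Let $0<h\le b/(2r)$ and $\eta_l=2^lh$, and let $L$ be the largest integer with $\eta_L\le b/(2r)$. Define the lag cells
$$
\mathcal D_{lk}=[d+2k\eta_l,\ d+(2k+1)\eta_l],\qquad 0\le l\le L,\quad 0\le k<r .
$$
For one subject and each $y\in\mathbb R$, proceed as follows.

1. Let $M_{lk}(y)$ count the pairs with position in the block $[y,y+b]$ and lag in $\mathcal D_{lk}$.
2. Let $\nu(y)$ be the smallest $l\le L$ at which all $r$ counts are positive, with $\nu(y)=\infty$ if there is none.
3. If $\nu(y)<\infty$, draw one of the counted pairs uniformly from each cell of that level, independently. Call the lags $u_0,\dots,u_{r-1}$. Give the $k$th pair the Lagrange coefficient $\prod_{k'\ne k}(d-u_{k'})/(u_k-u_{k'})$, and give all other pairs zero.

Let $c_y(x,u)$ be the coefficient of $(x,u)$ averaged over these draws, with $c_y=0$ if $\nu(y)=\infty$. For every polynomial $P$ of degree less than $r$,
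$$
\sum_{(x,u)}c_y(x,u)P(u)=P(d)\,I\{\nu(y)<\infty\}. \tag{1}
$$
The cells of level $l$ are $\eta_l$ apart and lie within $2r\eta_l$ of $d$. Hence, for a pair counted by $M_{lk}(y)$ with $l=\nu(y)$,
$$
|c_y(x,u)|\le (2r)^{r-1}/M_{lk}(y). \tag{2}
$$
The weight of a pair is its total coefficient as the block slides past:
$$
\omega(x,u)=\int_{x-b}^{x}c_y(x,u)\,\mathrm dy .
$$

Let $K$ be a bounded kernel supported on $[0,1]$ with $\int z^kK(z)\,\mathrm dz=I(k=0)$ for $0\le k<r$. Write $K_h=h^{-1}K(\cdot/h)$. The estimators are
$$
\hat\gamma(s,t)=\frac1n\sum_{i=1}^n\Psi_i,\qquad
\Psi_i=\sum_{(x,u)}K_h(x-s)\,\omega_i(x,u)\,Y_i(x)Y_i(x+u),
$$
and $\hat\sigma(s,t)=\hat\gamma(s,t)-\hat\mu(s)\hat\mu(t)$. Only $y\in[s-b,s+h]$ contributes to $\Psi_i$. Its weights thus involve only points in $[s-b,s+2b]\cup[t-b,t+3b]\subset[0,1]$, and can be computed from the data.

## 3 | THEORETICAL PROPERTIES

### 3.1 | Notation

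Fix $p>0$ and $H\ge3$. The norm $\|f\|_{\mathscr C^p}$ is the maximum of the supremum norms of the derivatives of order at most $r-1$ and the $(p-r+1)$-Hölder constants of those of order $r-1$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $I$ is the indicator function.

Throughout, $n\ge2$ and $m\geq1$. Positive constants $c,C$, and those implicit in $\asymp$, never depend on $n$, $m$ or $h$. For the mean, they depend only on $p$ and $H$. For the covariance, they may also depend on $s$, $t$, $K$ and the law of the variable $R$ introduced below.

### 3.2 | Asymptotic properties of mean function estimator

**Assumption 2.** The function $\Lambda_0$ has a density with values in $[1/H,H]$.

**Assumption 3.** Almost surely, each of $\|\mu^*(\cdot,Z)\|_{\mathscr C^p}$, $\|\gamma^*(\cdot,\cdot,Z)\|_{\mathscr C^p}$, $\sup_t\mathbb E\{U^4(t)\mid Z\}$ and $\mathbb E\epsilon^4$ is at most $H$.

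**Assumption 4.** (a) $\mathbb EN[0,1]\ge m$; (b) $\mathbb E\{N(0,x]^2\}\le H(mx+m^2x^2)$ for $0<x\le1$; (c) $\int_0^1v(x)\,\mathrm dx\le H/m$.

Assumption 4 says that counts are of order $m$ and waiting times are of order $1/m$. It concerns only the marginal law of the observation times. Define
$$
\tau_h(t)=\{1-\Lambda_0(t^+)\}\vee\Lambda_0(t^-).
$$
For $h\le t\le1-h$, this is the length, on the stationary scale, of the longer part into which $t$ divides the follow-up. If $h\le1/(2H)$, then $\tau_h(t)\ge1/2$ for all $t$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $0<h\le1/(2H)$. For every $t\in[0,1]$,*
$$
\mathbb E\{\hat\mu(t)-\mu(t)\}^2\le C\left[h^{2p}+\frac1n+\frac1{nmh}+v^2\{\tau_h(t)\}\right].
$$
*In particular, for $h=(nm)^{-1/(2p+1)}/(2H)$,*
$$
\sup_{t\in[0,1]}\mathbb E\{\hat\mu(t)-\mu(t)\}^2\le C\left\{n^{-1}+(nm)^{-2p/(2p+1)}+v^2(1/2)\right\}. \tag{3}
$$

The last term vanishes when no gap exceeds $1/2$. The next result shows that neither the rate nor this threshold can be improved.

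**Theorem 2.** *Let $\Lambda_0(t)=t$.*

*(a) For $m\ge2$ and $t\in[0,1]$, the minimax squared-error risk for $\mu(t)$, over the models satisfying Assumptions 1–4 and $v(1/2)=0$, is of order $n^{-1}+(nm)^{-2p/(2p+1)}$.*

*(b) Let $0<t<1$ and $0<g\le1$. In the class of models satisfying Assumptions 1 and 3 and $v(g)=0$, the law of the data determines $\mu(t)$ if and only if $g\le t\vee(1-t)$.*

Observing every subject at least once is therefore not enough to identify the mean.

In the Poisson model with rate $Z$, we have $v(1/2)=\mathbb Ee^{-Z/2}>0$, so (3) does not give consistency for fixed $m$. The SUBJ weights have a smaller defect of the same kind in that model. They satisfy $w_im_i=I(m_i\ge1)$ and so target the mean among subjects observed at least once, omitting a fraction $\mathbb Ee^{-Z}$ of the population.

### 3.3 | Asymptotic properties of covariance function estimator

Put $\eta^*=\eta_{\nu(s)}$ if $\nu(s)<\infty$, and $\eta^*=1$ otherwise. This measures how far from $d$ one must go to find a subject's lags. It is a function of that subject's observation times alone.

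**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, $\Lambda_0(t)=t$, $0<s<t<1$ and $0<h\le b/(2r)$. Then*
$$
|\mathbb E\hat\gamma(s,t)-\gamma(s,t)|\le C\,\mathbb E\{(\eta^*)^p\},\qquad \operatorname{var}\{\hat\gamma(s,t)\}\le C/(nh^2).
$$

Sharp rates depend on the marginal law $Q$ of a subject's set of observation times. Define
$$
\mathcal R_n(Q)=\inf_{\tilde\sigma}\ \sup\ \mathbb E\{\tilde\sigma-\sigma(s,t)\}^2,
$$
where the supremum is over all models with $\Lambda_0(t)=t$ that satisfy Assumptions 1 and 3 and whose observation times have law $Q$.

Fix the law of a random variable $R\ge1$ with $\mathbb ER^2<\infty$, and let $\Phi$ be an independent uniform variable on $[0,1]$. We consider two laws on $[0,1]$:

- $Q^{\mathrm E}_m$, the law of the equally spaced points $(\Phi+\mathbb Z)/(mR)$;
- $Q^{\mathrm P}_m$, the law of a process that is Poisson with rate $mR$ given $R$.

Only the observable law is prescribed. The latent variable $Z$ need not be $R$.

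**Theorem 4.** *Fix $0<s<t<1$. The following hold uniformly in $n\ge2$ and $m\ge1$.*

*(a) If $R$ has a density, then*
$$
\mathcal R_n(Q_m^{\mathrm E})\asymp n^{-1}+m^{-2p}.
$$

*(b) For the mixed Poisson law,*
$$
\mathcal R_n(Q_m^{\mathrm P})\asymp n^{-1}+(nm^2)^{-p/(p+1)}+m^{-4p}.
$$

*(c) Each of these classes contains two models that give the same law of the data, but whose values of $\sigma(s,t)$ differ by at least $cm^{-p}$ in case (a) and $cm^{-2p}$ in case (b). In one of the two models, the observation times are independent of the trajectories.*

*(d) The upper bound in (b) holds for every law $Q$ under which the set of observation times can be coupled to contain $\Pi_1$ and be contained in $\Pi_1\cup\Pi_2$. Here, given $R$, the processes $\Pi_1$ and $\Pi_2$ are independent Poisson processes on $[0,1]$ with rates $mR$ and $HmR$.*

Once $m$ exceeds a constant, $\hat\sigma$ attains these upper bounds, with $\hat\mu$ tuned as in (3). The bandwidth is $h=1/m$ in (a), and
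$$
h=m^{-2}\vee(nm^2)^{-1/(2p+2)}
$$
in (b) and (d). By thinning, part (d) covers stationary renewal processes whose hazard lies between $mR$ and $(1+H)mR$.

The exponents reflect the spacing of one subject's lags near $d$. This is of order $1/m$ for equally spaced observations and $1/m^2$ for Poisson observations. Pooling cannot fill these spaces, because the subjects who lack a given lag may differ from those who have it. Part (b) gives three regimes.

| Observations per subject | Order of the minimax risk |
|---|---|
| $m\le n^{1/(4p+2)}$ | $m^{-4p}$ |
| $n^{1/(4p+2)}\le m\le n^{1/(2p)}$ | $(nm^2)^{-p/(p+1)}$ |
| $m\ge n^{1/(2p)}$ | $n^{-1}$ |

In the first regime, adding subjects does not improve the rate. In the other two, stationarity alone gives the rate for noninformative times. For $p=2$, the new transition occurs at $m\asymp n^{1/10}$, well before the familiar one at $n^{1/4}$.

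## 4 | DISCUSSION

The conditional Poisson assumption plays different roles for the two targets. For the mean, it can be replaced by stationarity and a bound on the gaps, provided the weights are changed. For the covariance, it supplies identifying information that the data cannot confirm, and Theorem 4 measures how much.

The covariance results have limits. They are pointwise, exclude the diagonal and the boundary, and require a known time scale. The lower bounds use a conditional covariance that depends on $Z$, and we have not proved a matching lower bound for each renewal law in Theorem 4(d). Integrated loss, an estimated time scale and censoring remain to be studied, as does the finite-sample performance of both estimators.

## APPENDIX A | PROOFS FOR THE MEAN FUNCTION

**Lemma 1.** *Let $N$ be a stationary, simple, locally finite point process with points $S_1<\dots<S_k$ in $[0,1]$. Put $S_{k+1}=1$ and $G_j=S_{j+1}-S_j$. For every bounded measurable $f$ and every interval $J\subset[0,1]$,*
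$$
\mathbb E\sum_{j\le k} f(S_j)G_j=\int_0^1f(u)\{1-v(1-u)\}\,\mathrm du,\qquad
\mathbb E\sum_{j\le k:\,S_j\in J}G_j^2\le2|J|\int_0^1v(x)\,\mathrm dx.
$$

*Proof.* Let $A_x$ be the distance from $x$ back to the last point of $N$ in $(-\infty,x]$, with $A_x=\infty$ if there is none. For $a\in\{1,2\}$,
$$
\sum_{j\le k}f(S_j)G_j^a=\int_{\mathbb R}I(A_x\le x<1)\,f(x-A_x)\,aA_x^{a-1}\,\mathrm dx .
$$
Each $A_x$ has the law of $A_0$. Taking expectations and substituting $u=x-A_0$ gives
$$
\int_0^1f(u)\,\mathbb E\{aA_0^{a-1}I(A_0<1-u)\}\,\mathrm du .
$$
Since $\mathbb P(A_0\ge x)=v(x)$, the case $a=1$ is the identity. The case $a=2$ gives the inequality, because $\mathbb E(A_0\wedge1)=\int_0^1v(x)\,\mathrm dx$. ∎

### Proof of Theorem 1

Let $\bar m=\mathbb EN[0,1]\ge m$, $v^+=v\{1-\Lambda_0(t^+)\}$ and $v^-=v\{\Lambda_0(t^-)\}$. Let $P$ be the Taylor polynomial of $\mu$ at $t$ of degree $r-1$. Let $B(u)$ be the vector with entries $\{(u-t)/h\}^kI(u\in\mathcal I^+)$, $0\le k<r$. Put
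$$
\hat\Omega=\frac{\sum_{i,j}w_{ij}^+B(T_{ij})B(T_{ij})^{\mathsf T}}{n(n-1)\bar mh},\qquad
\hat e=\frac{\sum_{i,j}w_{ij}^+B(T_{ij})\{Y_{ij}-P(T_{ij})\}}{n(n-1)\bar mh}.
$$
When $\hat\Omega$ is invertible, the error of $\hat\mu^+(t)$ before truncation is the first entry of $\hat\Omega^{-1}\hat e$.

*Expectations.* By stationarity, the conditional expectation of $w_{ij}^+$ given subject $i$ is $(n-1)\bar mG_{ij}$. Write $v_Z(x)=\mathbb P\{N(0,x]=0\mid Z\}$. Lemma 1, applied given $Z$, yields
$$
\mathbb E\hat\Omega=\frac1h\int B(u)B(u)^{\mathsf T}\,[1-v\{1-\Lambda_0(u)\}]\,\mathrm d\Lambda_0(u),
$$
$$
\mathbb E\hat e=\frac1h\int B(u)\,\mathbb E\Big(\{\mu^*(u,Z)-P(u)\}[1-v_Z\{1-\Lambda_0(u)\}]\Big)\,\mathrm d\Lambda_0(u).
$$
On $\mathcal I^+$, we have $|\mu-P|\le Ch^p$, $|\mu^*-P|\le C$ and $v\{1-\Lambda_0(u)\}\le v^+$. Hence $|\mathbb E\hat e|\le C(h^p+v^+)$. If $v^+\le1/2$, Assumption 2 also shows that the smallest eigenvalue of $\mathbb E\hat\Omega$ is at least a constant $c_0>0$.

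*Variances.* Each entry of $\hat\Omega$ or $\hat e$ has the form $\{n(n-1)\}^{-1}\sum_{i\ne k}\xi_{ik}$, where
$$
\xi_{ik}=\frac1{\bar mh}\sum_{j:\,T_{ij}\in\mathcal I^+}f_{ij}\,N_k(S_{ij},S_{i,j+1}],\qquad \mathbb E(f_{ij}^2\mid Z_i,N_i,N_k)\le C .
$$
Terms with disjoint index pairs are independent, so the variance is at most $4\mathbb E\xi_{12}^2/n$.

The intervals appearing in $\xi_{12}$ are adjacent. Their union $J$ is an interval, possibly empty, that is independent of $N_2$. Its length is the sum of their lengths, and is at most $Hh$ plus the length of the last one. Lemma 1 and Assumption 4(c) give
$$
\mathbb E|J|\le Hh,\qquad \mathbb E|J|^2\le C(h^2+h/m).
$$
By the conditional Minkowski inequality and Assumption 4(b),
$$
\mathbb E\xi_{12}^2\le\frac{C\,\mathbb E\{N_2(J)^2\}}{m^2h^2}\le C\Big(1+\frac1{mh}\Big).
$$
Thus $\Delta^+=\|\hat\Omega-\mathbb E\hat\Omega\|+|\hat e-\mathbb E\hat e|$ satisfies $\mathbb E(\Delta^+)^2\le C\{n^{-1}+(nmh)^{-1}\}$.

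*Conclusion.* For every sample,
$$
|\hat\mu^+(t)-\mu(t)|\le C(h^p+v^++\Delta^+).
$$
This follows from truncation if $v^+>1/2$ or $\Delta^+>c_0/2$, and from $\|\hat\Omega^{-1}\|\le2/c_0$ otherwise. Time reversal gives the corresponding bound for $\hat\mu^-$.

The side is chosen by comparing sample proportions $\hat v^\pm$ whose means are $v^\pm$. The value of $v^\pm$ on the chosen side is therefore at most
$$
(v^+\wedge v^-)+|\hat v^+-v^+|+|\hat v^--v^-|.
$$
Since $v^+\wedge v^-=v\{\tau_h(t)\}$ and $\operatorname{var}(\hat v^\pm)\le1/n$, the theorem follows. ∎

### Proof of Theorem 2

The following conventions apply to all lower bounds in the paper. The errors are standard normal. Let $\rho=\psi*\psi$, where $\psi$ is smooth, even and supported on $[-1/2,1/2]$, with $\int\psi^2=1$. Then $\rho$ is smooth and positive definite, $|\rho|\le\rho(0)=1$, and $\rho(x)=0$ for $|x|\ge1$. The $\mathscr C^p$ norms of $h^p\rho(x/h)$ and $h^p\rho(x/h)\rho(x'/h)$ are bounded uniformly in $0<h\le1$. Hence every construction below satisfies Assumption 3 when $\kappa>0$ is a small enough constant.

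We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws of the sample have Kullback–Leibler divergence at most $D$ and their parameters differ by $\delta$, then every estimator has squared-error risk at least $e^{-D}\delta^2/16$ under one of them.

(a) The upper bound is (3). For the lower bound, take $N=(\Phi+\mathbb Z)/m$, independent of $U$. It satisfies Assumption 4 and $v(1/2)=0$.

First, let $U$ be constant in time and Bernoulli, with parameter $1/4$ or $1/4+1/(8\sqrt n)$. The divergence is bounded even if every $U_i$ is revealed, which gives the term $n^{-1}$.

Second, compare $U=0$ with $U=\kappa h^p\rho\{(\cdot-t)/h\}$ for $h=(nm)^{-1/(2p+1)}$. The divergence is at most $Cnmh^{2p+1}=C$, which gives the other term.

(b) Suppose that $g\le1-t$. For $0<h\le t$, Lemma 1 applied given $Z$ shows that
$$
\mathbb E\sum_jI(t-h\le T_{1j}\le t)\,G_{1j}Y_{1j}=\int_{t-h}^t\mu(u)\,\mathrm du .
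$$
By continuity, this determines $\mu(t)$. The case $g\le t$ is symmetric.

Now suppose that $g>t\vee(1-t)$. Choose $\eta>0$ and $g_1,g_2$ with
$$
\{t\vee(1-t)\}+\eta<g_1<g_2<g .
$$
Let $Z=k\in\{1,2\}$ with probability $g_k/(g_1+g_2)$. For $\theta=\pm1$, set
$$
N=g_Z(\Phi+\mathbb Z),\qquad U(u)=\theta(-1)^Z\kappa\eta^p\rho\{(u-t)/\eta\}.
$$
A subject with no observation in $(t-\eta,t+\eta)$ yields pure noise. A subject observed at a point $u$ of that interval has no other observation in $[0,1]$. The joint density of $Z=k$ and an observation at $u$ is $1/(g_1+g_2)$ for both values of $k$. Given such an observation, $(-1)^Z$ is thus a fair sign, and the law of the data does not depend on $\theta$. However,
$$
\mu(t)=\theta\kappa\eta^p\,\frac{g_2-g_1}{g_1+g_2}
$$
does depend on $\theta$. ∎

## APPENDIX B | PROOFS FOR THE COVARIANCE FUNCTION

### Proof of Theorem 3

Given $(Z,N)$, the product $Y(x)Y(x+u)$ has mean $\gamma^*(x,x+u,Z)$. By (2), $\sum|c_y(x,u)|\le C$, which justifies the interchanges of integration below. We have
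$$
\mathbb E(\Psi\mid Z)=\int_{\mathbb R}\mathbb E\Big\{\sum_{(x,u)}c_y(x,u)K_h(x-s)\gamma^*(x,x+u,Z)\,\Big|\,Z\Big\}\,\mathrm dy .
$$
The construction of $c_y$ commutes with translations. By Assumption 1, the conditional law of the collection $\{(x-y,u,c_y(x,u))\}$ given $Z$ is therefore the same for every $y$. Replace it by the collection at $y=s$, and then integrate over $y$. This gives
$$
\mathbb E(\Psi\mid Z)=\mathbb E\Big\{\sum_{(x,u)}c_s(x,u)\Gamma_Z(u)\,\Big|\,Z\Big\}, \tag{4}
$$
where $\Gamma_Z(u)=\int K_h(z-s)\gamma^*(z,z+u,Z)\,\mathrm dz$.

The $\mathscr C^p$ norm of $\Gamma_Z$ on $[d,d+b]$ is at most $C$. The moment conditions on $K$ give $|\Gamma_Z(d)-\gamma^*(s,t,Z)|\le Ch^p$. If $\nu(s)<\infty$, expand $\Gamma_Z$ at $d$ and apply (1). The sum in (4) then differs from $\Gamma_Z(d)$ by at most $C(\eta^*)^p$. The same bound holds if $\nu(s)=\infty$, since then the sum is zero and $\eta^*=1$. As $\eta^*\ge h$, the bias bound follows.

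Let $M'_{lk}(y)$ count those pairs in $M_{lk}(y)$ whose position lies in $[s,s+h]$. The fourth-moment conditions, the conditional Minkowski inequality and (2) give
$$
\mathbb E\Psi^2\le C\,\mathbb E\Xi^2,\qquad
\Xi=\frac1h\int_{s-b}^{s+h}\sum_{l,k}I\{\nu(y)=l\}\frac{M'_{lk}(y)}{M_{lk}(y)\vee1}\,\mathrm dy . \tag{5}
$$
Since $M'_{lk}\le M_{lk}$, we have $\Xi\le C/h$, which proves the variance bound. ∎

### Proof of Theorem 4: upper bounds

If $m$ is bounded by a constant, the claimed rates are bounded below and the zero estimator suffices. We may thus assume that the bandwidths stated after Theorem 4 satisfy $h\le b/(2r)$. We shall show that
$$
\mathbb E\{(\eta^*)^p\}\le Ch^p,\qquad \mathbb E\Xi^2\le C\{1+1/(mh)\}^2 . \tag{6}
$$

To see that this suffices, note that all the laws considered satisfy Assumption 4, after enlarging $H$ if necessary, and have $v(x)\le e^{-mx}$. Also, $(nm)^{-2p/(2p+1)}\le h^{2p}+(nmh)^{-1}$ for every $h>0$. Since $\hat\mu$ is bounded, (3), Theorem 3, (5) and (6) give
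$$
\mathbb E\{\hat\sigma(s,t)-\sigma(s,t)\}^2\le C\Big(h^{2p}+\frac1n+\frac1{nm^2h^2}+e^{-m}\Big).
$$
Substituting the bandwidths yields the stated rates.

Both $\eta^*$ and $\Xi$ are functions of the observation times. Their moments can therefore be computed from the construction defining $Q$, whatever the latent variable of the model. We condition on $R$, put $\lambda=mR$, and prove (6) uniformly in $\lambda\ge m$.

*Case (a).* The spacing $1/\lambda$ is at most $h$. Every cell $\mathcal D_{0k}$ therefore contains a multiple of it, and every block contains at least $\lambda b/2$ points. Hence $\nu(y)=0$ and $\eta^*=h$. All points of a block have the same number of partners in a given cell, so
$$
\frac{M'_{0k}(y)}{M_{0k}(y)}\le\frac{\lambda h+1}{\lambda b/2}\le\frac{4h}b .
$$
This proves (6).

*Case (b).* Fix $y,l,k$, and write $\eta=\eta_l$, $M=M_{lk}(y)$ and $M'=M'_{lk}(y)$. Since $h\ge m^{-2}$, we have $\lambda^2\eta\ge2^l$. We first show that
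$$
\mathbb P(M\le b\lambda^2\eta/32)\le C\exp(-c\lambda\sqrt\eta). \tag{7}
$$
Split $\mathcal D_{lk}$ into $q=\lceil\lambda\eta\rceil$ subcells of length $\delta=\eta/q\le1/\lambda$, and consider one subcell $(u_0,u_0+\delta)$. Place at least $b/\delta$ disjoint open intervals of length $\delta/2$ in the block. Match each with its translate by $u_0+\delta/2$. All these intervals are disjoint, because $u_0\geq d>b$.

If an interval and its translate are both occupied, they supply a pair with lag in the subcell. These events are independent, and each has probability
$$
(1-e^{-\lambda\delta/2})^2\ge\lambda^2\delta^2/16 .
$$
The binomial Chernoff bound and a union bound over subcells show that the left side of (7) is at most $q\exp(-b\lambda^2\delta/128)$. If $\lambda\eta\le1$, then $q=1$ and $\lambda^2\delta=\lambda^2\eta\ge\lambda\sqrt\eta$. Otherwise, $q\le2\lambda$ and $\lambda^2\delta\ge\lambda/2$. Both cases give (7).

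Applying (7) to the cells of levels $l-1$ and $l$, respectively, gives
$$
\mathbb P\{\nu(y)\ge l\}\le C\exp(-c2^{l/2}),\qquad \mathbb E(M\vee1)^{-4}\le C(\lambda^2\eta)^{-4}. \tag{8}
$$
The first inequality is trivial for $l=0$ and also holds for $l=L+1$. Since $\eta_{L+1}>b/(2r)$,
$$
\mathbb E\{(\eta^*)^p\}\le C\sum_{l=0}^{L+1}(2^lh)^p\exp(-c2^{l/2})\le Ch^p .
$$

For the second bound in (6), condition on the points in $[s,s+h]$. Each has a Poisson number of partners in the cell, with mean $\lambda\eta$, and these partners lie outside $[s,s+h]$. Minkowski's inequality gives
$$
\mathbb E(M')^2\le(\lambda h+\lambda^2h^2)(\lambda\eta+\lambda^2\eta^2)\le(\lambda^2h\eta)^2\{1+1/(mh)\}^2 .
$$
Put $F=I\{\nu(y)\ge l\}(M\vee1)^{-2}$. Adding a point to the process can only increase $M'$ and decrease $F$. The Harris–FKG inequality states that increasing square-integrable functionals of a Poisson process have nonnegative covariance (Last & Penrose, 2017, Theorem 20.4). Hence $\mathbb E\{(M')^2F\}\le\mathbb E(M')^2\,\mathbb EF$.

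Bounding $\mathbb EF$ by the Cauchy–Schwarz inequality and (8), we obtain
$$
\mathbb E\Big[I\{\nu(y)=l\}\Big(\frac{M'}{M\vee1}\Big)^2\Big]\le Ch^2\Big(1+\frac1{mh}\Big)^2\exp(-c2^{l/2}).
$$
The square roots of these bounds are summable in $l$. Minkowski's inequality in (5) now proves (6).

*Case (d).* The quantities $\nu(y)$, $(M\vee1)^{-1}$ and $F$ are at most their values for $\Pi_1$. The count $M'$ is at most its value for $\Pi_1\cup\Pi_2$. The preceding argument applies, with Harris–FKG used for the pair $(\Pi_1,\Pi_2)$ regarded as one marked Poisson process. Only the constant in the bound for $\mathbb E(M')^2$ changes. ∎

### Proof of Theorem 4: lower bounds and part (c)

**Lemma 2.** *Let $N$ be stationary given $Z$, and let $0<\eta\le d$. Suppose that an event $\mathcal E$, determined by $Z$, has probability at least $1/2$. Suppose also that on $\mathcal E$ no two points of $N$ have distance in $(d-\eta,d+\eta)$. Then there are two models with this $(Z,N)$, satisfying Assumptions 1 and 3, that give the same law of the data and whose values of $\sigma(s,t)$ differ by at least $c\eta^p$. In the first model, $U$ is independent of $(Z,N)$.*

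*Proof.* Let $V$ be a centered stationary Gaussian process on $\mathbb R$, independent of $(Z,N)$, with covariance $\zeta(u)=\kappa\eta^p\rho(u/\eta)$. In the first model, put $U=\sqrt2\,V$. In the second, put $U(x)=V(x)+V(x+d)$ on $\mathcal E$, and $U=\sqrt2\,V$ elsewhere.

On $\mathcal E$, the conditional covariance in the second model at lag $u\ge0$ is
$$
2\zeta(u)+\zeta(u-d)+\zeta(u+d).
$$
This equals $2\zeta(u)$ whenever $|u-d|\ge\eta$, which includes $u=0$ and every lag of $N$. Given $(Z,N)$, the outcomes therefore have the same Gaussian law in both models. At lag $d$, the marginal covariances differ by $\mathbb P(\mathcal E)\kappa\eta^p$. ∎

*Equally spaced observations.* Take $Z=R$ and $N=(\Phi+\mathbb Z)/(mR)$. Choose $R_0$ with $\mathbb P(R>R_0)\le1/4$. For $0<\varepsilon<d/2$, the set
$$
\{z\in[1,R_0]:\operatorname{dist}(dmz,\mathbb Z)<\varepsilon\}
$$
has Lebesgue measure at most $2\varepsilon(R_0+2/d)$, for all $m\ge1$. Because $R$ has a density, some $\varepsilon$ not depending on $m$ makes the probability of this set at most $1/4$. With probability at least $1/2$, every multiple of $1/(mR)$ is then at distance at least $\eta=\varepsilon/(mR_0)$ from $d$. Lemma 2 gives the separation $cm^{-p}$.

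*Mixed Poisson observations.* Given $R$, let $\Pi$ be a Poisson process of rate $mR$ on $[0,1)$. With $\Phi$ independent of $(R,\Pi)$, set
$$
Z=(R,\Pi),\qquad N=\Pi+\Phi+\mathbb Z .
$$
Given $Z$, this is a periodic pattern with uniform phase, so it is stationary. Its restriction to $[0,1)$ is an independent rotation of $\Pi$ on the unit circle. The observation times therefore have law $Q_m^{\mathrm P}$.

Put $\eta=m^{-2}\min\{d,\,1-d,\,1/(4\mathbb ER^2)\}$. A distance in $(d-\eta,d+\eta)\subset(0,1)$ can arise only from distinct points $x,x'\in\Pi$ with $x'-x$ in that interval modulo 1. The expected number of such ordered pairs is $2\eta m^2\mathbb ER^2\le1/2$. The event that there is none is determined by $Z$ and has probability at least $1/2$. Lemma 2 gives the separation $cm^{-2p}$.

This proves (c). The two-point bound with $D=0$ gives the terms $m^{-2p}$ in (a) and $m^{-4p}$ in (b).

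*The sampling terms.* For either law, take $U$ independent of $N$ and use the two Bernoulli models from the proof of Theorem 2(a). Their covariances differ by at least $c/\sqrt n$, which gives the term $n^{-1}$.

Finally, let $N$ be Poisson with rate $mR$ given $Z=R$, and put $h=b(nm^2)^{-1/(2p+2)}$. With $\xi$ an independent standard normal variable, compare
$$
U^\pm(x)=\kappa h^{p/2}\xi\,\big[\rho\{(x-s)/h\}\pm\rho\{(x-t)/h\}\big].
$$
These models have $\sigma(s,t)=\pm\kappa^2h^p$. Given its observation times, a subject's outcomes are centered Gaussian with covariance matrix
$$
\mathrm{Id}+(\alpha\pm\beta)(\alpha\pm\beta)^{\mathsf T},
$$
where $\alpha$ and $\beta$ are the two bumps, multiplied by $\kappa h^{p/2}$ and evaluated at those times. The bumps have disjoint supports, so $\alpha^{\mathsf T}\beta=0$. The divergence between the two Gaussian laws is then
$$
\frac{2|\alpha|^2|\beta|^2}{1+|\alpha|^2+|\beta|^2}.
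$$
Moreover, $\mathbb E(|\alpha|^2|\beta|^2)\le\kappa^4h^{2p}(2mh)^2\,\mathbb ER^2$. The divergence for the whole sample is thus at most $Cnm^2h^{2p+2}\le C$. The two-point bound gives the remaining term $(nm^2)^{-p/(p+1)}$. ∎

## REFERENCES

Cai TT and Yuan M (2011) Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics*, 39, 2330–2355.

Daley DJ and Vere-Jones D (2008) *An Introduction to the Theory of Point Processes, Volume II*, 2nd edition. New York: Springer.

Last G and Penrose M (2017) *Lectures on the Poisson Process*. Cambridge: Cambridge University Press.

Last G and Thorisson H (2009) Invariant transports of stationary random measures and mass-stationarity. *Annals of Probability*, 37, 790–813.

Liang Y, Lu W and Ying Z (2009) Joint modeling and analysis of longitudinal data with informative observation times. *Biometrics*, 65, 377–384.

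Lin H, Scharfstein DO and Rosenheck RA (2004) Analysis of longitudinal data with irregular, outcome-dependent follow-up. *Journal of the Royal Statistical Society, Series B*, 66, 791–813.

Moffet AT (1968) Minimum-redundancy linear arrays. *IEEE Transactions on Antennas and Propagation*, 16, 172–175.

Priestley MB and Chao MT (1972) Non-parametric function fitting. *Journal of the Royal Statistical Society, Series B*, 34, 385–392.

Sang P, Kong D and Yang S (2022) Functional principal component analysis with informative observation times. arXiv:2203.14760.

Shapiro HS and Silverman RA (1960) Alias-free sampling of random noise. *Journal of the Society for Industrial and Applied Mathematics*, 8, 225–248.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

Weaver C, Xiao L and Lu W (2023) Functional data analysis for longitudinal data with informative observation times. *Biometrics*, 79, 722–733.

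Williamson JM, Datta S and Satten GA (2003) Marginal analyses of clustered data when cluster size is informative. *Biometrics*, 59, 36–42.

Yan S and Yao F (2026) Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Zhang X and Wang J-L (2016) From sparse to dense functional data and beyond. *Annals of Statistics*, 44, 2281–2321.
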